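# Universal Duality for Random Sign Matrices: A Threshold at $4\ln n\ln\ln n$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint matrix and a cone enjoy universal duality when the associated conic program has no duality gap, whatever its objective and right-hand side. For a fixed full cone, the matrices lacking this property form a Lebesgue null set. This gives no information about matrices with entries $\pm1$, and there are cones for which every sign matrix with one row lacks the property.

We ask how many rows a random $m\times n$ sign matrix, $m\le n$, must have for universal duality to be likely for each full cone in $\mathbb R^n$ fixed in advance. We prove that: (i) if $m\ge(4+\varepsilon)\ln n\ln\ln n$, the probability of failure is $O_\varepsilon(\sqrt{\ln(en/m)/m})$, uniformly in the cone; (ii) if $m\le(4-\varepsilon)\ln n\ln\ln n$, it stays bounded away from zero for suitable polyhedral cones as $n\to\infty$; and (iii) if $n\ge Cm^2\ln m$, it is at least $m^{-2-o(1)}$ for a suitable cone, so that no bound exponentially small in $m$ is possible. The same threshold governs ties in convex recovery from sign measurements.

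**Keywords.** Conic convex optimization, universal duality, generic property, random sign matrix, Littlewood–Offord inequality.

## 1 Introduction and background

Schurr, Tits, and O'Leary [19] say that *universal duality* holds for a matrix $A$ and a cone $K$ if a conic program with these data has the same optimal value as its dual for every objective and right-hand side. They characterize this property and show that, for each full cone, it holds for Lebesgue almost every $A$. The exceptional matrices are those for which the homogeneous feasibility problem is ill-posed in the sense of Renegar [17]. For Gaussian matrices there are quantitative estimates of the distance to ill-posedness [1].

Constraint matrices often have small integer entries, and a null set can contain all such matrices. In this work we ask whether the genericness theorem of [19] survives when Lebesgue measure is replaced by counting. Let $\pi(m,n)$ be the largest fraction, over all full cones in $\mathbb R^n$, of the $m\times n$ sign matrices for which universal duality fails. The cone $\{x\mid x_1\ge|x_2|+\dots+|x_n|\}$ shows that $\pi(1,n)=1$ for $n\ge2$. At the other extreme, $\pi(n,n)$ is the probability that a square sign matrix is singular, since a wide enough cone contains a null vector of every singular one. That probability tends to zero by Komlós' theorem [10], and does so exponentially [9, 21].

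For the orthant, the closely related question of whether random sign vectors surround the origin was studied by Füredi [6]. For general cones, the closest earlier result is due to Oymak and Tropp [16], who extend the Gaussian phase transition of [2] to sign matrices. It determines whether the nullspace meets the cone when $m$ differs from the statistical dimension of the cone by more than an error term $o(n)$. Our question concerns cones inside this transition window, and values of $m$ far smaller than the error term.

We show that $\pi(m,n)\to0$ when $(4+\varepsilon)\ln n\ln\ln n\le m\le n$, and that $4$ cannot be lowered. For $m\le(2/\ln2-\varepsilon)\ln n\ln\ln n$ we show that $\pi(m,n)\to1$. We also show that $\pi(m,n)$ is only polynomially small in $m$ once $n$ is slightly larger than $m^2$.

Failure of universal duality is witnessed by a primal vector together with a combination of the rows. As in the singularity problem [10, 18], we distinguish combinations of many rows from combinations of few. For the former we prove a Littlewood–Offord inequality for the boundary of a cone. Unlike the inequality of O'Donnell, Servedio, and Tan [15] for general polytopes, it does not depend on the number of facets. (See [7] for sets in convex position in fixed dimension.) The threshold comes from the combinations of few rows, which require most of the work.

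Section 2 collects notation and known results. Section 3 proves the upper bound on $\pi(m,n)$, and Section 4 the lower bounds. Section 5 treats convex recovery, and Section 6 concludes. One technical lemma is proved in the appendix.

## 2 Notation and preliminaries

A cone is *full* if it is closed, convex, pointed, and has nonempty interior. Its dual is $K^*=\{s\mid\langle s,x\rangle\ge0\ \forall x\in K\}$. Universal duality holds for $(A,K)$ if
$$\inf\{\langle f,x\rangle\mid Ax=b,\ x\in K\}=\sup\{\langle b,y\rangle\mid f-A^Ty\in K^*\}$$
in the extended reals for all $b$ and $f$. For any closed convex cone $K$, we call $(x,y)$ a *certificate* if
$$x\in K\setminus\{0\},\qquad Ax=0,\qquad y\ne0,\qquad A^Ty\in K^*.$$
The following is [19, Theorem 3.8 and Lemma 3.4(c)].

**Lemma 2.1.** *For a full cone $K$, universal duality fails for $(A,K)$ if and only if a certificate exists.*

From now on $1\le m\le n$, $n\ge3$, and $A$ is uniform on $\{\pm1\}^{m\times n}$, with rows $a_1,\dots,a_m$ and nullspace $\mathcal N(A)$. We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\mathbf 1$ for a vector of ones. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

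For $y\in\mathbb R^m$, let $y_1^*\ge\dots\ge y_m^*$ be the sorted moduli of its entries. For $\tau>0$ define the norms
$$N_\tau(y)=\min_{y=y'+y''}\big(\|y'\|_1/\tau+\|y''\|\big),\qquad \|y\|_*=\sum_{i=1}^m y_i^*\sqrt{\ln(em/i)}.$$
The second is a sorted $\ell_1$ norm, as in [3]. We will use the elementary bounds
$$\langle y,\nu\rangle\le\max\{\tau\|\nu\|_\infty,\|\nu\|\}\,N_\tau(y),\qquad \sum_{i\le k}\ln(em/i)\le k\ln(e^2m/k).\tag{1}$$

**Lemma 2.2.**
(a) (Hoeffding) *If $X$ has independent centered coordinates in $[-1,1]$, then $\mathbb P(|\langle v,X\rangle|>t\|v\|)\le2e^{-t^2/2}$.*

(b) (Talagrand [20]) *If $X$ has independent coordinates in $[-1,1]$ and $F$ is convex and $L$-Lipschitz, then $\mathbb P(|F(X)-\mathbb EF(X)|>tL)\le2e^{-ct^2}$.*

(c) (Contraction; cf. [11, Lemma 4.6]) *Let $X$ and $Y$ each have independent symmetric coordinates, let $0<\kappa\le1$, and suppose $\mathbb P(|X_j|>t)\ge\kappa\,\mathbb P(|Y_j|>t)$ for all $j$ and $t>0$. Then $\mathbb EF(\kappa Y)\le\mathbb EF(X)$ for convex $F$, assuming integrability.*

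(d) (Montgomery-Smith [13]) *There is an absolute $M\ge1$ such that, for a uniform sign vector $a\in\mathbb R^m$, $y\ne0$, and $t>0$, we have $\mathbb P(\langle a,y\rangle>tN_t(y)/M)\ge M^{-1}e^{-Mt^2}$.*

(e) (Mendelson, Pajor, and Tomczak-Jaegermann [12]) *There is an absolute $c_0\in(0,1)$ such that, if a set $T_0$ of unit vectors has Gaussian width $\mathbb E\sup_{x\in T_0}\langle g,x\rangle\le c_0\sqrt m$, then $\mathbb P(\mathcal N(A)\cap T_0\neq\emptyset)\le2e^{-c_0m}$.*

For $1\le\lambda\le\sqrt n$, the unit vectors with $\|x\|_1\le\lambda$ have Gaussian width at most $C\lambda\sqrt{\ln(en/\lambda^2)}$. Hence (e) has the familiar consequence that, with probability at least $1-2e^{-c_0m}$,
$$\|x\|_1\ge c\sqrt{m/\ln(en/m)}\;\|x\|\qquad\text{for all }x\in\mathcal N(A).\tag{2}$$

Let $\Gamma\in\mathbb R^n$ have independent symmetric coordinates with $\mathbb P(|\Gamma_j|>t)=\min\{1,2e^{-t^2/2}\}$. Let $\Gamma^\tau$ be $\Gamma$ with its coordinates clipped to $[-\tau,\tau]$. For a nonempty compact $T\subseteq B$, put
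$$\varphi(z)=\max_{x\in T}\langle z,x\rangle,\qquad w=\mathbb E\varphi(\Gamma),\qquad w_\tau=\mathbb E\varphi(\Gamma^\tau).$$
By (a) and (c), $w$ bounds both the Gaussian width of $T$ and $\mathbb E\varphi(A^Ty)$ for $\|y\|\le1$. Also $w_\tau$ is nondecreasing in $\tau$. With $\Lambda=\sqrt{2\ln n}$,
$$\mathbb E\|\Gamma-\Gamma^\Lambda\|^2\le n\int_0^\infty4s\,e^{-(\Lambda+s)^2/2}\,ds\le4,\qquad\text{so}\qquad w_\Lambda\ge w-2.\tag{3}$$

## 3 Universal duality above the threshold

### 3.1 Certificates with large support

The proof of our first lemma uses the lower bound that convexity gives on a Laplacian. For Gaussian anti-concentration near convex boundaries see [14], and see [8] for a Gaussian argument using the Laplacian.

**Lemma 3.1.** *Let $S\subset\mathbb R^n$ be a nonempty compact set of unit vectors, each satisfying $\|x\|_1\ge\lambda>0$. If $a$ is a uniform sign vector, then*
$$\mathbb P\Big(\max_{x\in S}\langle a,x\rangle=0\Big)\le3/\lambda.$$

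*Proof.* Let $F(a)=\max\{0,\max_{x\in S}\langle a,x\rangle\}$. Write $a^{(j)}$ for $a$ with its $j$th sign reversed, and put $\Delta F(a)=\sum_j(F(a^{(j)})-F(a))$. If $F(a)>0$ and $x$ is a maximizer, then $F(a^{(j)})-F(a)\ge-2a_jx_j$. Therefore
$$\Delta F\ge-2F,\qquad\sum_j\big(F(a)-F(a^{(j)})\big)_+^2\le4,$$
and both inequalities are trivial when $F(a)=0$. On the event in the lemma, a maximizer $x\in S$ has $\langle a,x\rangle=0$, so
$$\Delta F(a)\ge\sum_j(-2a_jx_j)_+=\|x\|_1\ge\lambda.$$

Let $P$ be the probability of that event, and let $\psi(t)=(1-t/2)_+$. Since $2t\psi(t)\le1$, we get $\mathbb E[\psi(F)\Delta F]\ge\lambda P-1$. On the other hand, the pair $(a,a^{(j)})$ is exchangeable and $\psi$ is $\frac12$-Lipschitz, so
$$\mathbb E[\psi(F)\Delta F]=-\tfrac12\sum_j\mathbb E\big[\big(\psi(F(a^{(j)}))-\psi(F(a))\big)\big(F(a^{(j)})-F(a)\big)\big]\le\tfrac12\,\mathbb E\sum_j\big(F(a)-F(a^{(j)})\big)_+^2\le2.\quad■$$

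**Proposition 3.2.** *For every closed convex cone $K$ and $\alpha\in(0,1)$, a certificate with $|\operatorname{supp}y|>\alpha m$ exists with probability at most $(C/\alpha)\sqrt{\ln(en/m)/m}$.*

*Proof.* Let $\lambda$ be the factor in (2), and set
$$S_i=\{x\in K\mid\|x\|=1,\ \|x\|_1\ge\lambda,\ \langle a_l,x\rangle=0\text{ for all }l\ne i\}.$$
Let $E_i$ be the event that $S_i$ is nonempty and one of the two functions $\pm\langle a_i,\cdot\rangle$ has maximum zero on it. Since $S_i$ is independent of $a_i$, Lemma 3.1 gives $\mathbb P(E_i)\le6/\lambda$.

Suppose that (2) holds, that $(x,y)$ is a certificate with $\|x\|=1$, and that $y_i\ne0$. For every $x'\in S_i$ we have $y_i\langle a_i,x'\rangle=\langle A^Ty,x'\rangle\ge0$, with equality at $x\in S_i$. So $E_i$ occurs. By Markov's inequality, more than $\alpha m$ of the events $E_i$ occur with probability at most $6/(\alpha\lambda)$. ■

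### 3.2 Certificates with small support

We need three lemmas. The first is proved in the appendix.

**Lemma 3.3.** *There are absolute constants $c_1,C_1>0$ with the following property. If $T\subseteq B$ is nonempty and compact, and $w\le\sqrt m$, then with probability at least $1-C/m$,*
$$\varphi(A^Ty)\ge c_1w_\tau N_\tau(y)-C_1\|y\|_*\qquad\text{for all }y\in\mathbb R^m,\ \tau>0.$$

Lemma 3.3 loses constant factors. The next two lemmas provide the sharp estimates that lead to the constant $4$.

**Lemma 3.4.** *For every $\theta\in(0,1)$ there is a $\delta\in(0,\theta)$ with the following property. Let $K$ be a closed convex cone and $T=K\cap B$. If some $v$ satisfies $\|v\|\le(1-\theta)\sqrt m$ and $\mathbb E\varphi(\Gamma-v)\le\delta\sqrt m$, then*
$$\mathbb P(\mathcal N(A)\cap K\ne\{0\})\le C_\theta(\ln n)/m.$$

*Proof.* Take $\delta\le c_0/4$. The set $T_0$ of unit vectors $x\in K$ with $\langle v,x\rangle\le c_0\sqrt m/2$ has Gaussian width at most $c_0\sqrt m$, so Lemma 2.2(e) disposes of it. We may thus assume $v\neq0$. With $\hat v=v/\|v\|$, the remaining unit vectors of $K$ satisfy $\langle\hat v,x\rangle>c_0/2$. We construct a $y$ for which $\langle A^Ty,x\rangle>0$ on all of them.

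After a signed permutation of coordinates, $\hat v_1\ge\dots\ge\hat v_n\ge0$. Cut $\{1,\dots,n\}$ into consecutive intervals, the one starting at $j$ having length $\lceil\delta^2j\rceil$ (the last may be shorter). Break every interval shorter than $6\delta^{-2}\ln n$ into singletons, and call the others *long*. This gives $d\le C_\delta\ln n$ blocks. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each block. Summing over blocks $[j,j']$, and setting $\hat v_{n+1}=0$, we have
$$\|\hat v-\Pi\hat v\|^2\le\sum(j'-j)(\hat v_j^2-\hat v_{j'}^2)\le\delta^2\sum_{l=1}^nl\,(\hat v_l^2-\hat v_{l+1}^2)=\delta^2.$$

Put $y=A\Pi\hat v/\sqrt m$. The vector $\Pi A^Ty=m^{-1/2}\sum_i\langle a_i,\Pi\hat v\rangle\Pi a_i$ has mean $\sqrt m\,\Pi\hat v$. Since $\mathbb E\langle a_i,u\rangle^4\le3\|u\|^4$ for all $u$, its total variance is at most $3d$, and $\|y\|^2$ has variance at most $3/m$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-C_\delta(\ln n)/m$ we have
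$$\|y\|\le1+\delta,\qquad\|\Pi A^Ty-\sqrt m\,\hat v\|\le2\delta\sqrt m,\tag{4}$$
and the average of each row over each long block lies in $[-\delta,\delta]$. These events depend only on $A\Pi$. Condition on a value of $A\Pi$ for which they hold, and consider $Z=(I-\Pi)A^Ty$.

The restrictions of the rows to the long blocks are independent. Each such restriction $a$, on a block $J$, is uniform among the sign vectors with a given average $\mu$. Couple $a$ with a uniform sign vector $a'$ on $J$ by drawing the average $\mu'$ of $a'$ independently, and placing the $+1$ entries of both vectors first in a common random ordering of $J$. By permutation symmetry and $\mathbb E\mu'=0$, we have $\mathbb E[a'\mid a]=\kappa(a-\mu\mathbf 1)$ for some $\kappa$ depending on $\mu$ and $|J|$. Taking the inner product with $a$ gives
$$\kappa(1-\mu^2)=1-\mathbb E|\mu-\mu'|\ge1-2\delta.$$

Do this independently for every row and long block. Define $Z'$ by replacing each $a-\mu\mathbf 1$ in $Z$ by $a'/\kappa$. Then $Z=\mathbb E[Z'\mid A]$. With $\beta=(1+\delta)/(1-2\delta)$, the coordinates of $Z'$ are independent sums of signs whose coefficient vectors have norm at most $\beta$. By Lemma 2.2(a)–(c), $\varphi(-Z'-\beta v)$ has mean at most $\beta\delta\sqrt m$ and variance at most $C$. Jensen's inequality now gives
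$$\mathbb E\big(\varphi(-Z-\beta v)-\beta\delta\sqrt m\big)_+^2\le C.$$
Hence $\varphi(-Z-\beta v)\le2\beta\delta\sqrt m$ with probability at least $1-C_\delta/m$. Together with (4), this shows that each unit vector $x\in K\setminus T_0$ satisfies
$$\langle A^Ty,x\rangle\ge\sqrt m\,\big[(1-\beta(1-\theta))\langle\hat v,x\rangle-2\delta-2\beta\delta\big].$$
The right-hand side is positive if $\delta$ is small enough in terms of $\theta$. So $Ax\ne0$. ■

Call a random vector *$p$-sparse* if its coordinates are independent, symmetric, take values in $\{0,\pm1\}$, and are nonzero with probability $p$. The next lemma turns correlation with a very sparse vector into correlation with any $k$ signed rows at once.

**Lemma 3.5.** *Let $T\subseteq B$ be compact and convex, with $0\in T$ and $w\le\sqrt m$. Let $1\le k\le m$, and let $\zeta$ be $p$-sparse with $p\le2^{-k}m^{-6}$. Let $X$ be a $T$-valued random vector on the same space as $\zeta$, and put $h=\mathbb EX$ and $\gamma=\mathbb E\langle\zeta,X\rangle$. With probability at least $1-C/m$, for every $u\in\{0,\pm1\}^m$ with exactly $k$ nonzero entries there are $x_u\in T$ and $\gamma_u\ge\gamma-1$ such that*
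$$\|A(x_u-h)-\gamma_uu\|_\infty\le1/m.$$

*Proof.* We may assume that $m$ is large. Replacing $X$ by $\mathbb E[X\mid\zeta]$, we may also assume that $X$ is a function of $\zeta$. Let $\omega$ be $2^{1-k}$-sparse. Realize $\zeta$ by keeping each coordinate of $\omega$ independently with probability $r=2^{k-1}p\le m^{-6}$. Put $V=\mathbb E[X\mid\omega]-h\in T-h$. Since $\mathbb E[\omega\mid\zeta]=\zeta$, we have $\mathbb E\langle\omega,V\rangle=\gamma$.

For a function $F$ of one coordinate,
$$\operatorname{Var}\mathbb E[F(\zeta_j)\mid\omega_j]=r^2\operatorname{Var}F(\omega_j)\le r\operatorname{Var}F(\zeta_j).$$
The inequality between the outer terms extends to functions of all coordinates, by tensorization of maximal correlation [23]. Thus $\mathbb E\|V\|^2\le r$, and $\mathbb P(\|V\|>m^{-2})\le m^{-2}$.

Let $\psi$ be the support function of $T'=(T-h)\cap m^{-2}B$, a set that contains $0$. Then $\psi(\omega)\ge\langle\omega,V\rangle1_{\{\|V\|\le m^{-2}\}}$. Moreover $\langle\omega,V\rangle\le\varphi(\omega)+\varphi(-\omega)$, and this bound has $L^2$ norm at most $C\sqrt m$ by Lemma 2.2(b),(c). The Cauchy–Schwarz inequality yields $\mathbb E\psi(\omega)\ge\gamma-C/\sqrt m$. As $\psi$ is $m^{-2}$-Lipschitz,
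$$\mathbb P(\psi(\omega)<\gamma-1)\le2e^{-cm^4}.$$

Given $u$, let $\omega^u_j$ be the common value of the numbers $u_iA_{ij}$, $i\in\operatorname{supp}u$, if they all agree, and $0$ otherwise. Then $\omega^u$ has the law of $\omega$. Put $\gamma_u=\psi(\omega^u)$, and let $x_u-h\in T'$ attain this value, chosen as a function of $\omega^u$. The $i$th entry of $A(x_u-h)-\gamma_uu$ is $\langle a_i-u_i\omega^u,x_u-h\rangle$. Given $\omega^u$, the vector $a_i-u_i\omega^u$ has independent centered coordinates in $[-1,1]$. So this entry exceeds $1/m$ in modulus with probability at most $2e^{-m^2/2}$. A union bound over $i$ and the at most $3^m$ vectors $u$ finishes the proof. ■

**Proposition 3.6.** *For every $\varepsilon>0$ there is an $\alpha\in(0,1)$ with the following property. If $m\ge(4+\varepsilon)\ln n\ln m$, then for every closed convex cone $K$, a certificate with $|\operatorname{supp}y|\le\alpha m$ exists with probability at most $C_\varepsilon(\ln n)/m$.*

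*Proof.* Choose $\theta\in(0,1)$ with $(1-\theta)^2(4+\varepsilon)>4$, and take $\delta$ from Lemma 3.4. Choose $\alpha$ so small that $\bar\alpha=\sqrt{\alpha\ln(e^2/\alpha)}$ satisfies
$$\bar\alpha\le1,\qquad C_1\bar\alpha\le\frac{c_1\delta}4,\qquad C_1\bar\alpha\Big(1+\frac{12C_1}{c_1\delta}\Big)\le\frac\delta6.\tag{5}$$
We may assume that $m$ is large in terms of $\varepsilon$. Put
$$\rho=(1-\theta)\sqrt m,\qquad\tau=\sqrt m/\ln m,\qquad\tau'=\sqrt{m/\ln m},$$
and note that $\Lambda\le\tau'$. Let $T=K\cap\eta B$, where $\eta\in(0,1]$ is as large as possible subject to $w\le\sqrt m$. Let $v$ minimize the convex function $G(v)=\mathbb E\varphi(\Gamma-v)$ over $\rho B$.

*Case 1: $G(v)\le\delta\sqrt m$.* Then $w\le G(v)+\rho<\sqrt m$, so $\eta=1$, and Lemma 3.4 gives the result.

In the other cases $w\ge G(v)>\delta\sqrt m$. Since $A^Ty\in K^*$ implies $\varphi(-A^Ty)=0$, it suffices to show, with the required probability, that $\varphi(A^Ty)>0$ for all $y\neq0$ with $|\operatorname{supp}y|\le\alpha m$. Only such $y$ are considered below.

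*Case 2: $G(v)>\delta\sqrt m$ and $w_\tau\ge\delta\sqrt m/2$.* Since $\tau\sqrt{\ln(em)}=o(\sqrt m)$, (1) gives $\|y\|_*\le\bar\alpha\sqrt m\,N_\tau(y)$. Lemma 3.3 and (5) then give $\varphi(A^Ty)>0$.

*Case 3: $G(v)>\delta\sqrt m$ and $w_\tau<\delta\sqrt m/2$.* By (3), $\tau<\Lambda$. Because $\Gamma$ has a density, $X=\nabla\varphi(\Gamma-v)\in T$ exists almost surely, and $\nabla G(v)=-h$ where $h=\mathbb EX$. Optimality of $v$ gives $\langle h,v\rangle=\rho\|h\|$. Therefore
$$\mathbb E\langle\Gamma,X\rangle=G(v)+\langle v,h\rangle>\delta\sqrt m+\rho\|h\|.$$
Write $\Gamma=\Gamma^\tau+\int_\tau^\Lambda\zeta(t)\,dt+(\Gamma-\Gamma^\Lambda)$, where $\zeta(t)_j=\operatorname{sign}(\Gamma_j)1_{\{|\Gamma_j|>t\}}$. The first and last terms contribute at most $\delta\sqrt m/2+2$ to $\mathbb E\langle\Gamma,X\rangle$. So for some $t\in[\tau,\Lambda]$,
$$\gamma:=\mathbb E\langle\zeta(t),X\rangle\ge\frac{\delta\sqrt m/3+\rho\|h\|}{\Lambda}\ge\frac\delta3\sqrt{\ln m}+\frac{\rho\|h\|}\Lambda.\tag{6}$$
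With $k=\lfloor\tau^2/2\rfloor$, the vector $\zeta(t)$ is $p$-sparse for some $p\le2e^{-k}\le2^{-k}m^{-6}$.

We work on the event that the conclusions of Lemmas 3.3 and 3.5 hold for $T$, and that
$$\langle z,Ah\rangle\ge-C_1\|z\|_*\ \text{ for all }z,\qquad\|Ah\|_\infty\le\rho\|h\|/\Lambda.\tag{7}$$
The first part of (7) is Lemma 3.3 for the set $\{h\}$. By the choice of $\theta$, the second fails with probability at most
$$2m\exp\Big(-\frac{(1-\theta)^2m}{4\ln n}\Big)\le2e^{-c_\varepsilon m/\ln n}\le C_\varepsilon\frac{\ln n}m.$$
This is the step that requires the constant $4$.

Suppose now that $\varphi(A^Ty)=0$. Write $y=y^{\rm h}+y^{\rm t}$, where $y^{\rm h}$ retains $k$ entries of largest modulus. Put $H=\sqrt{\ln m}\,\|y^{\rm h}\|_1$ and $N=\sqrt m\,N_{\tau'}(y)$. Split the sum defining $\|y^{\rm t}\|_*$ after its first $k$ terms. Using (1), $\|y^{\rm t}\|_\infty\le\|y^{\rm h}\|_1/k$, and $\ln(m/k)=O(\ln\ln m)$, we obtain
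$$\|y^{\rm t}\|_*\le\sqrt{\ln(e^2m/k)}\,\|y^{\rm h}\|_1+\max\big\{\tau'\sqrt{\ln(em/k)},\ \bar\alpha\sqrt m\big\}N_{\tau'}(y)\le\bar\alpha(H+N).$$
Hence $\|y\|_*\le3H+\bar\alpha N$. By (3), $w_{\tau'}\ge\delta\sqrt m/2$, so Lemma 3.3 gives $c_1\delta N/2\le C_1(3H+\bar\alpha N)$. It follows from (5) that $N\le12C_1H/(c_1\delta)$, and then that $C_1\|y^{\rm t}\|_*\le\delta H/6$.

Let $u$ carry the signs of $y$ on the $k$ retained positions, with arbitrary signs where $y$ vanishes. Since $\|y\|_1/m\le\|y^{\rm h}\|_1$, Lemma 3.5, (6), and (7) give
$$\begin{aligned}\langle A^Ty,x_u\rangle&=\langle y,A(x_u-h)\rangle+\langle y^{\rm h},Ah\rangle+\langle y^{\rm t},Ah\rangle\\&\ge\Big(\gamma-2-\frac{\rho\|h\|}\Lambda\Big)\|y^{\rm h}\|_1-\frac{\delta H}6\ \ge\ \Big(\frac\delta6\sqrt{\ln m}-2\Big)\|y^{\rm h}\|_1>0.\end{aligned}$$
This contradicts $\varphi(A^Ty)=0$. ■

### 3.3 Genericness among sign matrices

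**Theorem 3.7.** *Let $\varepsilon>0$ and $(4+\varepsilon)\ln n\ln\ln n\le m\le n$. For every closed convex cone $K\subseteq\mathbb R^n$, a certificate exists with probability at most*
$$C_\varepsilon\sqrt{\frac{\ln(en/m)}m}.\tag{8}$$
*In particular, (8) bounds $\pi(m,n)$, and $\pi(m,n)\to0$ uniformly in this range as $n\to\infty$.*

*Proof.* We may assume that $n$ is large. Since $m/\ln m$ is increasing for $m\ge3$, the hypothesis gives $m\ge(4+\varepsilon/2)\ln n\ln m$. Add the bounds of Propositions 3.2 and 3.6, and note that
$$\frac{\ln n}m\le\frac{\ln(en/m)}m+\frac{\ln m}m\le2\sqrt{\frac{\ln(en/m)}m}.$$
The statement about $\pi$ follows from Lemma 2.1. ■

## 4 Cones for which universal duality often fails

The cones in this section are polyhedral. The failures that they exhibit therefore consist of data for which the primal and dual problems are both infeasible.

### 4.1 Failure below the threshold

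For $|z|\le1$ let
$$I(z)=\tfrac12\big[(1+z)\ln(1+z)+(1-z)\ln(1-z)\big],$$
so that $z^2/2\le I(z)\le z^2/2+z^4$ and $I(1)=\ln2$. The next lemma is a version of an estimate of Dyer, Füredi, and McDiarmid [5].

**Lemma 4.1.** *Let $R$ be a positive integer, and let $z\in[-1,1]^m$ satisfy $Rz\in\mathbb Z^m$. The convex hull of $N$ independent uniform sign vectors misses $z$ with probability at most*
$$\exp\Big(Cm^2-N\exp\big(-\textstyle\sum_iI(z_i)-C\sqrt{mR}\big)\Big).$$

*Proof.* Let $\mu_z$ be the product measure on $\{\pm1\}^m$ with mean $z$. Each coordinate is constant or has variance at least $1/R$. Hence, under $\mu_z$, any $Y=\langle v,a-z\rangle$ satisfies $\mathbb EY^4\le7R(\mathbb EY^2)^2$. If $Y$ is not almost surely zero, the Cauchy–Schwarz and Hölder inequalities give
$$\mu_z(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac1{28R}.$$
So every closed halfspace containing $z$ has $\mu_z$-measure at least $1/(28R)$.

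The log-density $\sum_i\ln(1+z_ia_i)$ of $\mu_z$ has mean $\sum_iI(z_i)$ and variance at most $Cm$ under $\mu_z$. By Chebyshev's inequality, it exceeds its mean by $C\sqrt{mR}$ on a set of $\mu_z$-measure at most $1/(56R)$. Every halfspace as above therefore has uniform measure at least $\exp(-\sum_iI(z_i)-C\sqrt{mR})$.

If the convex hull misses $z$, one of these halfspaces contains none of the $N$ vectors. Halfspaces cut out at most $e^{Cm^2}$ subsets of the cube, so a union bound applies. ■

**Theorem 4.2.** *Let $m=m(n)$, and let $\kappa=\limsup_{n\to\infty}m/(\ln n\ln\ln n)$.*
(a) *If $\kappa<4$, then $\liminf\pi(m,n)>0$.*
(b) *If $\kappa<2/\ln2$, then $\pi(m,n)\to1$.*

*Proof.* Take integers $1\le R\le r<n$, and split vectors as $s=(s',s'')\in\mathbb R^r\times\mathbb R^{n-r}$. The cone
$$K^*=\big\{s\mid\langle\mathbf 1,s'\rangle\ge R\|s''\|_\infty,\ \ \langle\mathbf 1,s'\rangle\ge\tfrac12\|s'\|_\infty\big\}$$
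is full. Its dual $K$ contains $(\mathbf 1,x'')$ whenever $\|x''\|_1\le R$. Write $A=[A'\ A'']$ and $\sigma=A'\mathbf 1$. Suppose that
$$\|\sigma\|_\infty=R,\qquad z:=\sigma/R\text{ lies in the convex hull of the columns of }A''.\tag{9}$$
The first condition puts a row of $A$, or its negative, in $K^*$. The second gives a vector $(\mathbf 1,x'')\in K\cap\mathcal N(A)$. Thus (9) yields a certificate. Note that $\sigma$ is independent of $A''$.

If $m\le\ln n$, take $r=R=1$. Then $\sum_iI(z_i)\le\ln2\cdot\ln n$, and (9) has probability tending to one by Lemma 4.1. Passing to subsequences, we may therefore assume $m>\ln n$, so that $\ln m\sim\ln\ln n$.

Fix a positive integer $q$ and put $\theta=1/q$. We will choose $r\sim(\ln m)/I(\theta)$ and $R=\theta r$. By Chebyshev's and Markov's inequalities, with probability tending to one, $\sum_i\sigma_i^2=(1+o(1))mr$ and $\sum_iz_i^4=o(m/r)$. If also $\|\sigma\|_\infty=R$, then
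$$\sum_iI(z_i)\le(1+o(1))\frac m{2\theta^2r}\le\Big(\frac{\kappa I(\theta)}{2\theta^2}+o(1)\Big)\ln n.$$
Since $\sqrt{mR}=o(\ln n)$, Lemma 4.1 shows that
$$\pi(m,n)\ge\mathbb P(\|\sigma\|_\infty=R)-o(1)\qquad\text{whenever }\kappa<2\theta^2/I(\theta).\tag{10}$$

For (b), take $q=1$ and $r=R=\lfloor\log_2(m/\ln m)\rfloor$. Then $\mathbb P(\|\sigma\|_\infty=R)=1-(1-2^{1-r})^m\to1$.

For (a), choose $q\ge2$ with $\kappa<2\theta^2/I(\theta)$. This is possible because the right-hand side tends to $4$ as $\theta\to0$. Take $R=2\ell$ and $r=2q\ell$. By Stirling's formula, $P_\ell=\mathbb P(|\sigma_1|=R)$ is of order $\ell^{-1/2}e^{-rI(\theta)}$, with constants depending on $q$. Let $\ell$ be the largest integer with $P_\ell\ge1/m$. Then $P_\ell\le C_q/m$ and $r\sim(\ln m)/I(\theta)$.

Beyond $R$, successive binomial probabilities have ratio at most $(1-\theta)/(1+\theta)$, so $\mathbb P(|\sigma_1|\ge R)\le C_q/m$. Hence
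$$\mathbb P(\|\sigma\|_\infty=R)\ge mP_\ell\,(1-C_q/m)^{m-1}\ge e^{-C_q}-o(1),$$
and (10) applies. ■

### 4.2 A polynomial lower bound

**Theorem 4.3.** *There are absolute constants $c,C>0$ such that, if $m\ge2$ and $n\ge Cm^2\ln m$, then*
$$\pi(m,n)\ge\frac c{m^2\sqrt{\ln m}}.$$

*Proof.* Let $d=\lceil C'm^2\ln m\rceil<n$, with $C'$ a large constant. Let $a$ be the first column of $A$, and let $A'$ consist of the next $d$ columns $g_1,\dots,g_d$. Put
$$\sigma=A'^Ta,\qquad W=A'A'^T,\qquad W_j=W-g_jg_j^T.$$
With probability at least $0.9$ we have $\|W-dI\|\le C\sqrt{md}$ in operator norm [22, Theorem 4.6.1]. In that case all the events
$$E_j=\{\|W_j-dI\|\le(C+1)\sqrt{md}\}$$
hold, and $v=d\,A'^TW^{-1}a$ is defined. By the Sherman–Morrison formula,
$$v_j=\frac{\sigma_j+\langle g_j,(dW_j^{-1}-I)a\rangle}{1+g_j^TW_j^{-1}g_j}.$$

On $E_j$, the denominator lies in $[1,1+2m/d]$, and $\|(dW_j^{-1}-I)a\|\le Cm/\sqrt d$. Since $g_j$ is independent of $(W_j,a)$, the probability that $E_j$ holds and the inner product exceeds $1/2$ in modulus is at most $2e^{-cd/m^2}$. These bounds sum to at most $0.1$ when $C'$ is large. As $|\sigma_j|\le m$, we conclude that $\|v-\sigma\|_\infty\le1$ with probability at least $0.8$.

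The integer $\|\sigma\|^2$ has mean $dm$ and variance at most $2dm^2$. With probability at least $7/9$ it lies within $3m\sqrt d$ of its mean. So there is an integer $Q>0$ with
$$\mathbb P\big(\|\sigma\|^2=Q,\ \|v-\sigma\|_\infty\le1\big)\ge c/(m\sqrt d).\tag{11}$$
Let $\Sigma=\{s\in(m+2\mathbb Z)^d\mid\|s\|^2=Q\}$, and let $K^*$ be the convex cone generated by $\{m\}\times\Sigma\times[-m,m]^{n-d-1}$. It is full, since $\Sigma$ is nonempty and invariant under signed permutations.

On the event in (11) we have $\sigma\in\Sigma$, so $A^Ta\in K^*$. Since $A'v=da$, the vector $x=(d,-v,0)$ lies in $\mathcal N(A)$. Finally, $\sigma$ is a nearest point of $(m+2\mathbb Z)^d$ to $v$. All points of $\Sigma$ have the same norm, so $\langle s,v\rangle\le\langle\sigma,v\rangle=dm$ for every $s\in\Sigma$. Thus $x\in K$, and $(x,a)$ is a certificate. ■

## 5 An application to convex recovery

Let $F:\mathbb R^n\to\mathbb R$ be convex, and let $x_0$ be a point that is not a global minimizer of $F$. A standard way [4] to recover $x_0$ from the measurements $Ax_0$ is to solve
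$$\min_x\{F(x)\mid Ax=Ax_0\}.\tag{12}$$
Call $x_0$ a *sharp* solution if there is an $\eta>0$ with $F(x)\ge F(x_0)+\eta\|x-x_0\|$ for all feasible $x$. A sharp solution is unique.

**Corollary 5.1.** (a) *Under the hypothesis of Theorem 3.7, for every such $F$ and $x_0$, the probability that $x_0$ solves (12) without being sharp is at most (8).*

(b) *If $\limsup m/(\ln n\ln\ln n)<4$, there are such $F$ and $x_0$ for which $x_0$ is a nonunique solution of (12) with probability bounded away from zero as $n\to\infty$.*

*Proof.* (a) The set $K=\{x\mid F'(x_0;x)\le0\}$ is a closed convex cone. If $x_0$ solves (12), then $-A^Ty\in\partial F(x_0)$ for some $y$. This $y$ is nonzero, and $A^Ty\in K^*$. In the absence of a certificate, $\mathcal N(A)\cap K=\{0\}$. Then $F'(x_0;\cdot)$ is bounded below by a positive constant on the unit sphere of $\mathcal N(A)$, so $x_0$ is sharp.

(b) With the cone of Theorem 4.2, take $x_0=0$ and
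$$F(x)=\max\{-\langle s,x\rangle\mid s\in K^*,\ \langle\mathbf 1,s'\rangle=1\}.$$
Then $F(\mathbf 1,0)=-1$, so $x_0$ is not a global minimizer. On the event (9), a multiple of a row of $A$ competes in the maximum, so $F\ge0$ on $\mathcal N(A)$. On the same event $K\cap\mathcal N(A)$ contains a nonzero vector, and $F\le0$ there. ■

## 6 Conclusions

Universal duality is typical among $m\times n$ sign matrices with $m\le n$, uniformly over full cones fixed in advance, as soon as $m\ge(4+\varepsilon)\ln n\ln\ln n$. The constant $4$ is best possible. The obstruction below the threshold is a single row on the boundary of the dual cone, occurring while the nullspace still meets the primal cone.

Two quantitative questions remain. For $m\sim\kappa\ln n\ln\ln n$ with $2/\ln2\le\kappa\le4$, we have not determined the limiting value of $\pi(m,n)$. For $Cm^2\ln m\le n\le m^{O(1)}$, Theorems 3.7 and 4.3 place $\pi(m,n)$ between $m^{-2-o(1)}$ and $m^{-1/2+o(1)}$, and we do not know the exponent.

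## A Appendix: Proof of Lemma 3.3

Put $\mathcal E(y)=\mathbb E\varphi(A^Ty)$. This is a seminorm that is invariant under signed permutations, and hence nondecreasing in each $|y_i|$. It satisfies $\mathcal E(y)\le\sqrt m\,\|y\|$.

For $y\ne0$ and $0<s<\tau$, apply Lemma 2.2(d) with $t=s/\sqrt{2M}$. Since $N_t\ge N_\tau$, each coordinate of $A^Ty$ satisfies
$$\mathbb P\big(|(A^Ty)_j|>c\,sN_\tau(y)\big)\ge2M^{-1}e^{-s^2/2}\ge M^{-1}\,\mathbb P(|\Gamma^\tau_j|>s).$$
The last probability is zero for $s\ge\tau$. Lemma 2.2(c) therefore gives $\mathcal E(y)\ge c\,w_\tau N_\tau(y)$. It remains to show that, with probability at least $1-C/m$,
$$\varphi(A^Ty)\ge\tfrac15\mathcal E(y)-C\|y\|_*\qquad\text{for all }y.\tag{A-1}$$

Apply Lemma 2.2(b) on a $\frac12$-net of the unit ball with at most $5^m$ points, and use sublinearity. With probability at least $1-2e^{-m}$, the map $y\mapsto\varphi(A^Ty)$ is then $C\sqrt m$-Lipschitz, and we intersect with this event at the end. Normalize $\|y\|_\infty=1$, so that $\|y\|_*\ge1$. Raising all moduli below $1/m$ to $1/m$ changes $\varphi(A^Ty)$, $\mathcal E(y)$, and $\|y\|_*$ by at most $C$. So we may assume $1/m\le|y_i|\le1$ for all $i$.

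*Discretization.* Let $L=\lfloor\log_2m\rfloor$. For $0\le l\le L$, let $J_l$ consist of the indices whose rank, in decreasing order of $|y_i|$, lies in $[2^l,2^{l+1})$. Let $s_l$ be the largest integer power of two not exceeding $\min_{J_l}|y_i|$, and put $s_{-1}=1$. There are at most $2m^2$ possible sequences $(s_l)$. We have $s_l\le|y_i|\le2s_{l-1}$ on $J_l$, and
$$\sum_{l=0}^L2^ls_{l-1}\sqrt{\ln(em/2^l)}\le3\|y\|_*.\tag{A-2}$$
Let $\underline y$ equal $s_l$ on $J_l$. Each $J_l$ with $l\ge1$ splits into two parts no larger than $J_{l-1}$. Treating $J_0$ separately, we get $\mathcal E(y)\le5\,\mathcal E(\underline y)$.

Obtain $\hat y$ by rounding $|y_i|$, for $i\in J_l$, up to a multiple of $2^{l-L}s_{l-1}$, keeping the signs. Then $s_l\le|\hat y_i|\le2s_{l-1}$ on $J_l$, and $\|y-\hat y\|\le2^{-L/2}\sum_l2^ls_{l-1}$. By (A-2), on the Lipschitz event,
$$\varphi(A^Ty)\ge\varphi(A^T\hat y)-C\|y\|_*.\tag{A-3}$$

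Call the whole sequence $(s_j)$, the sets $J_0,\dots,J_l$, and the values of $\hat y$ on these sets the *data of level $l$*. The number of possible data of level $l$ is at most
$$2m^2\prod_{j\le l}(em/2^j)^{2^j}(4m/2^j)^{2^j}\le\exp\big(C2^l\ln(em/2^l)\big).$$

*Revealing the rows block by block.* Let $\xi_j$ be a sum of $|J_j|$ fresh uniform sign vectors, all independent, and define
$$\Phi_l(z)=\mathbb E\,\varphi\Big(z+\sum_{j>l}s_j\xi_j\Big),\qquad z_l=\sum_{i\in J_0\cup\dots\cup J_l}\hat y_ia_i,\qquad z_{-1}=0.$$
Fix data of level $l$, and condition on the rows in $J_0,\dots,J_{l-1}$. As a function of the rows in $J_l$, the quantity $\Phi_l(z_l)$ is convex and $2^{l/2+1}s_{l-1}$-Lipschitz. Since $|\hat y_i|\ge s_l$ on $J_l$, Lemma 2.2(c), applied to the variables $\hat y_iA_{ij}$, shows that its conditional mean is at least $\Phi_{l-1}(z_{l-1})$. Lemma 2.2(b) and a union bound now show that, with probability at least $1-2m^{-2}$,
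$$\Phi_l(z_l)\ge\Phi_{l-1}(z_{l-1})-C2^ls_{l-1}\sqrt{\ln(em/2^l)}$$
for all data of level $l$.

These inequalities hold at all levels with probability at least $1-2/m$. Summing them and using (A-2), we obtain
$$\varphi(A^T\hat y)=\Phi_L(z_L)\ge\Phi_{-1}(0)-C\|y\|_*=\mathcal E(\underline y)-C\|y\|_*.$$
Together with (A-3), this proves (A-1). ■
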